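\documentclass[12pt,draftclsnofoot,journal,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{fact}{Fact}

\newcommand{\br}{\bm{r}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\head}[1]{\smallskip\noindent{\bfseries\slshape #1}}

\begin{document}

\title{Choosing CSMA Intensities Locally: A Round-Complexity Transition at Proportional Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Bethe approach to utility maximization for CSMA networks, due to Yun, Shin and Yi, links exchange messages and then fix their transmission intensities. The utility guarantee contains an error term that is uncontrolled on general interference graphs. We ask how many communication rounds any algorithm that fixes intensities needs in order to come within a factor $1-\eps$ of the optimal $\alpha$-fair mean of the service rates, in expectation, on all graphs with at most $n$ links. We allow identifiers, randomness, and unbounded messages and local computation, and we take $n^{-1/4}\le\eps\le\eps_0(\alpha)$. The answer is $\Theta(\eps^{-1}\log n)$ for $0<\alpha<1$ and $\Theta(\eps^{-1}\log^2 n)$ for proportional fairness, $\alpha=1$. For $\alpha>1$, no polylogarithmic number of rounds suffices. There we prove a lower bound of $2^{\Omega(\sqrt{\log n})}$ and a non-matching upper bound of $O(\eps^{-1}n^{1-1/\alpha}\log n)$. These lower bounds for $\alpha\ge1$ use graphs whose maximum degree is polynomial in $n$. In contrast, near-optimal feasible \emph{rates} can be computed in $O(\eps^{-1}\log n)$ rounds for every $\alpha>0$. The additional rounds are therefore the price of realizing good rates with fixed intensities.
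\end{abstract}

\section{Introduction}

\subsection{Motivation}

A CSMA (Carrier Sense Multiple Access) network is controlled by one number per link, its transmission intensity. Suitable fixed intensities realize any rate vector in the interior of the feasible region \cite{JW10}, so they can bring the network utility arbitrarily close to its maximum. Finding them is difficult because the service rate of one link depends on the intensities of all the others.

Yun, Shin and Yi \cite{YSY} proposed to compute the intensities by message passing. Their algorithm {\bf BUM} first computes target rates for an $\alpha$-fair utility \cite{MW00}. It then converts the rates into intensities by a formula, {\bf BAS}, which needs a single exchange between neighbors. The formula is exact on trees. On other graphs, the utility guarantee of {\bf BUM} \cite[Theorem IV.2]{YSY} includes the so-called Bethe error, which that paper leaves unbounded in general. Later formulas use cliques and short cycles, and are exact on chordal graphs \cite{VH16,VH17,SBGJ17}. This raises the question of how far a link must look before the error can be removed on every graph.

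\subsection{Goal and Background}

We want a limit that applies to every conceivable refinement of {\bf BUM}. We therefore use the LOCAL model \cite{Lin92}, which charges only for rounds of communication on the interference graph.

In this model, packing and covering integer programs, including maximum independent set, can be approximated within $1\pm\eps$ in about $\eps^{-1}\log n$ rounds \cite{CL23}. For packing, the method is to split the network into clusters of small diameter, give up the few links on cluster boundaries, and solve each cluster exactly. A fair allocation with $\alpha\ge1$ cannot give up any link. However, boundary links that transmit couple the stationary distributions of adjacent clusters, and many weak couplings add up to a strong one. We show that every algorithm has to pay for this effect.

\subsection{Contribution}

Let $T_\alpha(n,\eps)$ be the number of rounds needed to choose fixed intensities that achieve, in expectation, a fraction $1-\eps$ of the optimal $\alpha$-fair mean rate on all graphs with at most $n$ links. For fixed $\alpha>0$, large $n$, and $n^{-1/4}\le\eps\le\eps_0(\alpha)$, we prove the following bounds.

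\begin{center}
\begin{tabular}{|c|c|c|}
\hline
fairness & lower bound on $T_\alpha$ & upper bound on $T_\alpha$\\
\hline\hline
$0<\alpha<1$ & $\Omega(\eps^{-1}\log n)$ & $O(\eps^{-1}\log n)$\\
$\alpha=1$ & $\Omega(\eps^{-1}\log^2 n)$ & $O(\eps^{-1}\log^2 n)$\\
$\alpha>1$ & $2^{\frac13\sqrt{(\alpha-1)\log_2 n}}$ & $O(\eps^{-1}n^{1-1/\alpha}\log n)$\\
\hline
\end{tabular}
\end{center}

Thus, for a small constant $\eps$, polylogarithmically many rounds suffice if and only if $\alpha\le1$. The last two lower bounds use graphs of polynomially large degree. For $\alpha\ge 1$ and maximum degree $d$ with $\eps^{-3}\le d\le n^{3/4}$, we obtain $\Omega(\eps^{-1}\log n\log d)$. The upper bounds place no limit on message size or local computation. Their purpose is to show where the lower bounds are sharp.

We also show that near-optimal feasible rates, which are the goal of the first phase of {\bf BUM}, can be found in $O(\eps^{-1}\log n)$ rounds for every $\alpha>0$. Hence, for $\alpha\ge1$, the bottleneck on general graphs is the second phase, which takes one round in \cite{YSY}.

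The lower bounds (Section~\ref{sec:lower}) rest on two properties of bipartite networks built from large \emph{hubs} joined by long \emph{connectors}.
\begin{itemize}
\item[($\dagger$)] If the links of a connector are served fairly, then the connector strongly couples the hubs at its two ends, whatever the intensities are.
\item[($\ddagger$)] The effective intensity of a hub is at most the value of the {\bf BAS} formula at the actual activity probabilities of the hubs.
\end{itemize}
Together they force a near-optimal algorithm to make distant hubs exclude one another, although these hubs do not interfere. This is harmless on the bipartite network. On a second network, which looks the same locally, it costs a constant fraction of the optimum.

\smallskip
We know of no earlier lower bound on the number of rounds for this problem. The local algorithms in \cite{YSY,VH16,VH17,SBGJ17,SGJ16} do not come with a $(1-\eps)$ guarantee on general graphs. Bresler, Gamarnik and Shah \cite{BGS14} proved that recovering intensities from rates is computationally hard, and efficient centralized samplers are known when the prescribed rates are small \cite{ACCMS26}. Those results concern running time. Feng, Sun and Yin \cite{FSY17} proved round lower bounds for sampling a schedule when the intensities are given. In our problem the intensities are the output, and the stationary distribution comes for free. The closest lower bounds in technique are the $\Omega(\eps^{-1}\log n)$ bounds for independent set and vertex cover, which we discuss in Section~\ref{sec:comparison}.

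\section{Model and Problem Description}

\subsection{Model}

\head{Network and CSMA.}
The vertices of the interference graph $G=(V,E)$ are called links. A schedule $\bsigma\in\{0,1\}^V$ is feasible if its active links form an independent set. The feasible rate region $C(G)$ is the convex hull of the feasible schedules. Given intensities $\br\in\mathbb{R}^V$, put $\nu_i=e^{r_i}$. In the stationary distribution of CSMA, a feasible schedule has probability proportional to its weight $\prod_i\nu_i^{\sigma_i}$. We write $\PP$ for this distribution and $s_i=s_i(\br)=\PP(\sigma_i=1)$ for the service rate of link $i$. The symbol $\EE$ refers to the randomness of an algorithm and of its identifiers.

\head{Utility.}
Fix $\alpha>0$. Let $U(x)=\log x$ if $\alpha=1$, and $U(x)=x^{1-\alpha}/(1-\alpha)$ otherwise. The \emph{$\alpha$-fair mean} of a rate vector and its optimum are
\[
M(\bx)=U^{-1}\Big(\frac1{|V|}\sum_{i\in V}U(x_i)\Big),\qquad M^*=\max_{\bx\in C(G)}M(\bx).
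\]
The function $M$ is monotone and positively homogeneous, and maximizing it is the same as maximizing total utility. For $\alpha=1$ it is the geometric mean, so a factor $1-\eps$ corresponds to a utility gap of about $\eps$ per link. Logarithms are natural unless marked. All implicit constants depend only on $\alpha$.

\head{Distributed algorithms.}
Links have distinct identifiers and random bits, and they know $|V|$, $n$, $\alpha$ and $\eps$. In a \emph{$t$-round algorithm}, the output of a link is a function of the subgraph induced by the links within distance $t$ of it, labelled with their identifiers and random bits. Up to one round, this is what $t$ rounds of unrestricted message passing can compute. Our lower bounds also hold if all links share a random string.

\subsection{Problem Description}

We study problem {\bf P2} of \cite{YSY}: each link outputs an intensity $r_i$, which then stays fixed. An algorithm is \emph{$\eps$-optimal} on $G$ if, for every assignment of identifiers,
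\[
\EE\big[M(\bs(\br))\big]\ \ge\ (1-\eps)M^* .
\]
We let $T_\alpha(n,\eps)$ be the least $t$ for which some $t$-round algorithm is $\eps$-optimal on all graphs with at most $n$ links. Schemes that keep changing their intensities are outside this definition.

We use three known results.

\begin{fact}[\cite{JW10}]\label{fact:jw}
For every $\bx$ in the interior of $C(G)$ there is an $\br\in\mathbb{R}^V$ with $\bs(\br)=\bx$.
\end{fact}

\begin{fact}[FKG inequality \cite{FKG71}; see \cite{BS94} for this setting]\label{fact:fkg}
Let $G$ be bipartite. Order the feasible schedules so that a larger schedule has more active links on the first side and fewer on the second, in the sense of inclusion. For every $\br$, any two increasing events are positively correlated, and so are any two decreasing events. The same holds after conditioning on a set of links being idle, since this amounts to deleting them.
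\end{fact}

\begin{fact}[\cite{LPS88}]\label{fact:lps}
Let $D-1$ be a prime congruent to $1$ modulo $4$. For every sufficiently large $y$ there is a $D$-regular graph $H$ with $|H|\in[y/10,y]$ vertices, girth at least $\frac23\log_{D-1}|H|$, and independence number at most $2|H|/\sqrt{D-1}$.
\end{fact}

The graphs in Fact~\ref{fact:lps} are the non-bipartite Ramanujan graphs on $z(z^2-1)/2$ vertices, for primes $z\equiv1 \pmod{4(D-1)}$. A suitable $z$ exists by the prime number theorem for arithmetic progressions.

\section{Lower Bounds}\label{sec:lower}

\subsection{Preliminaries: Connectors}

\begin{definition}[Connector]
A \emph{connector} is a bipartite graph $\Gamma$ with a perfect matching, together with two nonempty sets of links $P$ and $Q$, its \emph{ports}, which lie on opposite sides. Its \emph{size} is its number of links, and its \emph{length} is the distance from $P$ to $Q$. It is \emph{embedded} in $G$ between two sets of links $A$ and $A'$ outside $\Gamma$ if it is an induced subgraph of $G$, the set $P$ is completely joined to $A$, the set $Q$ is completely joined to $A'$, and no other edge leaves $\Gamma$.
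\end{definition}

For $a,b\in\{0,1\}$, let $Z_{ab}$ be the total weight of the feasible schedules of $\Gamma$ in which $P$ is idle if $a=1$ and $Q$ is idle if $b=1$. Suppose that $\Gamma$ is embedded in $G$, and condition on the schedule outside $\Gamma$. Let $a$ and $b$ indicate whether $A$ and $A'$ contain an active link. The schedule of $\Gamma$ is then one of those counted by $Z_{ab}$, chosen in proportion to its weight.

We define the \emph{coupling} and the \emph{deficit} of an embedded connector as
\[
\theta(\Gamma)=\frac{Z_{00}Z_{11}}{Z_{10}Z_{01}},\qquad
\Delta(\Gamma)=\sum_{i\in\Gamma}\big(U(1/2)-U(s_i)\big).
\]
A small $\theta$ means that $\Gamma$ acts like an interference edge between $A$ and $A'$. The coupling depends only on the intensities inside $\Gamma$, whereas the deficit depends on the whole network. We note three simple properties.
\begin{itemize}
\item[$\circ$] $\theta(\Gamma)\le1$. Indeed, in $\Gamma$ alone the events ``$P$ is idle'' and ``$Q$ is idle'' are negatively correlated by Fact~\ref{fact:fkg}.
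\item[$\circ$] $\Delta(\Gamma)\ge0$. Indeed, matched links satisfy $s_i+s_j\le1$, and $U$ is concave and increasing.
\item[$\circ$] Couplings multiply under \emph{parallel composition}, that is, under taking the disjoint union of connectors and of their ports.
\end{itemize}

In the next definition, $\eta\in(0,1/2]$ is a constant that depends only on $\alpha$. Its value is given in \eqref{eq:constants}.

\begin{definition}[Stiffness]
A connector $\Gamma$ of size $m$ is \emph{$\delta$-stiff} if, for every bipartite graph in which it is embedded and every intensity vector on that graph,
\[
\Delta(\Gamma)\le\delta m\quad\Longrightarrow\quad\theta(\Gamma)\le\eta .
\]
\end{definition}

\subsection{Main Result}

\begin{theorem}\label{thm:lower}
For every $\alpha>0$ there are $\eps_0>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $n^{-1/4}\le\eps\le\eps_0$.
\begin{itemize}
\item[(a)] If $\alpha<1$, then $T_\alpha(n,\eps)=\Omega(\eps^{-1}\log n)$. This holds already for graphs of maximum degree $O(1/\eps)$.
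\item[(b)] If $\alpha\ge1$ and $\eps^{-3}\le d\le n^{3/4}$, then $\Omega(\eps^{-1}\log n\log d)$ rounds are needed to be $\eps$-optimal on all graphs with at most $n$ links and maximum degree at most $d$. In particular, $T_\alpha(n,\eps)=\Omega(\eps^{-1}\log^2n)$.
\item[(c)] If $\alpha>1$, then $T_\alpha(n,\eps)\ge 2^{\frac13\sqrt{(\alpha-1)\log_2n}}$.
\end{itemize}
\end{theorem}

The proof is given in Section~\ref{sec:prooflower}. For algorithms of the same form as {\bf BUM}, it shows that extra iterations do not help at all. Call an algorithm \emph{anonymous} if it is deterministic, all links start in the same state, and each link repeatedly updates its state from that state and the multiset of its neighbors' states. The rule and the number of iterations may depend on the number of links and the maximum degree. {\bf BUM} is anonymous for any such choice of its parameters.

\begin{corollary}\label{cor:anon}
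For every $\alpha>0$ there are $\eps_1>0$, $d_1$, and arbitrarily large pairs of graphs of maximum degree at most $d_1$, such that no anonymous algorithm is $\eps_1$-optimal on both graphs of a pair, however many iterations it runs.
\end{corollary}

The corollary is proved at the end of Appendix~\ref{app:reduction}.

\subsection{Comparison with Prior Approach}\label{sec:comparison}

Comparing locally identical graphs of large girth is a standard method that goes back to Linial \cite{Lin92}. High-girth constructions give $\Omega(\log n)$ bounds for vertex cover and independent set \cite{GS14,BHKK16}, and subdividing edges adds a factor $1/\eps$ \cite{FFK21,CL23}. We borrow this framework. In those problems, however, the objective is a sum of local outputs, so an algorithm earns the same expected value per vertex on two locally identical graphs.

Service rates are not local outputs. The same intensities can give different rates on two locally identical graphs, and can be near-optimal on both. For example, if $\alpha=0$ then no communication is needed, because a large common intensity concentrates CSMA on the maximum independent sets of any graph. We must therefore extract from near-optimality a property of the intensities themselves that is local and is harmful elsewhere. This is the role of ($\dagger$) and ($\ddagger$).

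Our connectors use series and parallel composition, as in hardness proofs for partition functions \cite{JVW90}. The recursive one is modelled on the hierarchical lattices of statistical physics \cite{BO79}. In those settings the designer chooses the weights. Here the algorithm chooses them, and we have only the fairness of the resulting rates to work with. Property ($\ddagger$) is a short consequence of the FKG inequality, in the spirit of the one-sided Bethe bounds for attractive models \cite{Ruo12}.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}

\head{Overview of the proof.}
The first lemma turns any long stiff connector into a lower bound.

\begin{lemma}\label{lem:reduction}
There are constants $c_0>0$ and $C_0\ge1$, depending only on $\alpha$, with the following property. Let $0<\delta\le1$, let $\Gamma$ be a $\delta$-stiff connector of size $m$ and length $L$, and let $n\ge C_0m$. Then there are two graphs with the same number of links, at most $n$, and with maximum degree at most $C_0m$, such that no algorithm with at most $c_0L\log(n/m)$ rounds is $c_0\delta$-optimal on both.
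\end{lemma}

The other two lemmas supply the connectors. For even $\ell\ge2$, a path with $\ell$ links is a connector whose ports are its two ends. The \emph{$(K,\ell)$-bundle} is the parallel composition of $K$ such paths. It has size $K\ell$ and length $\ell-1$.

\begin{lemma}\label{lem:bundle}
The $(K,\ell)$-bundle is $\delta$-stiff in each of the following cases:
\begin{itemize}
\item[(i)] $\alpha<1$, $K\ge512\log(1/\eta)$, and $\ell\le\alpha/(16\delta)$;
\item[(ii)] $\alpha\ge1$, $K\ge(32\log(1/\eta))^2$, and $\ell\le(\log K)/(16\delta)$.
\end{itemize}
\end{lemma}

The second logarithm in Theorem~\ref{thm:lower}(b) comes from case (ii). To decouple a bundle, an algorithm must bring $1-\theta$ down to order $1/K$ on most of its paths, and this costs utility of order $\log K$ on each. For $\alpha>1$, small rates are so expensive that the construction can be iterated.

\begin{lemma}\label{lem:hier}
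Let $\alpha>1$. For every integer $k\ge1$ there is a $1$-stiff connector of length $2^{k+1}-3$ whose size $m$ satisfies $\log_2m\le 6k^2/(\alpha-1)+O(k)$.
\end{lemma}

The three lemmas are proved in the appendices.

\head{Completing the proof of Theorem~\ref{thm:lower}.}
Take $\eps_0$ small enough and $n_0$ large enough in terms of $\alpha$.

For (a), put $\delta=\eps/c_0$ and $K=\lceil512\log(1/\eta)\rceil$, and let $\ell$ be the largest even integer allowed by Lemma~\ref{lem:bundle}(i). The bundle has length $\Omega(1/\eps)$ and size $m=O(1/\eps)=O(n^{1/4})$. Lemma~\ref{lem:reduction} gives the claim.

For (b), put $\delta=\eps/c_0$ and $K=\lfloor d^{1/3}\rfloor$. Since $d\ge\eps_0^{-3}$, this $K$ is large enough for Lemma~\ref{lem:bundle}(ii). Let $\ell$ be the largest even integer allowed there. The bundle has length $\Omega(\eps^{-1}\log d)$. Its size is $m=O(d^{2/3}\log d)$, because $1/\eps\le d^{1/3}$. Hence $C_0m\le d\le n^{3/4}$ and $\log(n/m)\ge\frac14\log n$. Lemma~\ref{lem:reduction} gives the first claim, and $d=n^{3/4}$ gives the second.

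For (c), apply Lemma~\ref{lem:hier} with $k=\lfloor\frac13\sqrt{(\alpha-1)\log_2n}\rfloor$. Then $\log_2m\le\frac23\log_2n+O(\sqrt{\log n})$, so $C_0m\le n^{3/4}$. Since $\eps\le c_0$, Lemma~\ref{lem:reduction} with $\delta=1$ yields
\[
T_\alpha(n,\eps)\ \ge\ \frac{c_0}4\,(2^{k+1}-3)\log n\ \ge\ 2^{k+1}.
\]
This completes the proof.

\section{Upper Bounds}\label{sec:upper}

\subsection{PAC: Algorithm using Capped Boundaries}

In a partition of the links into clusters, a \emph{boundary link} is a link with a neighbor in another cluster. Let $\partial$ be the set of boundary links. We use the following form of the low-diameter decompositions of \cite{LS93,MPX13}.

\begin{lemma}\label{lem:partition}
Let $0<q<1$ and $|V|\le n$. There is a random partition in which every link belongs to $\partial$ with probability at most $q$. In $O(q^{-1}\log(2n/q))$ rounds, every link learns the subgraph induced by its cluster and the boundary links of that cluster.
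\end{lemma}
\begin{IEEEproof}
This is the construction of \cite{MPX13}. Each link $v$ draws an exponential variable $X_v$ of rate $q/4$ and truncates it at $\rho=(4/q)\log(2n/q)$. Link $i$ joins the cluster of the link $v$ that maximizes $X_v-\mathrm{dist}(i,v)$, with ties broken by identifier. This $v$ is within distance $\rho$ of $i$, so $3\rho+O(1)$ rounds suffice.

Without truncation, memorylessness shows that the largest of these values exceeds all the others by more than $2$ with probability at least $e^{-q/2}$. In that event, all neighbors of $i$ choose the same $v$. Truncation changes some $X_v$ with probability at most $q/2$. So $i\in\partial$ with probability at most $q$.
\end{IEEEproof}

For $n\ge3$ and $0<\eps<1$, set
\[
\kappa=n^{-1/\max\{\alpha,1\}},\qquad
q=\frac{\eps}{4}\cdot
\begin{cases}
1-\alpha&\text{if }\alpha<1,\\
1/\log n&\text{if }\alpha=1,\\
\min\{1,\alpha-1\}\,n^{1/\alpha-1}&\text{if }\alpha>1.
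\end{cases}
\]

\vspace{0.1in}\hrule\vspace{0.05in}
\noindent\textbf{Partition and Cap: PAC}
\vspace{0.05in}\hrule\vspace{0.05in}
\begin{itemize}
\item[$\circ$] Compute the partition of Lemma~\ref{lem:partition}.
\item[$\circ$] In each cluster $J$, find the rates $[x_i]_{i\in J}\in C(G[J])$ that maximize $\sum_{i\in J}U(x_i)$ subject to $x_i\le\kappa$ for all $i\in J\cap\partial$.
\item[$\circ$] In each cluster $J$, output intensities under which the isolated network $G[J]$ has service rates $(1-\eps/4)x_i$.
\end{itemize}
\vspace{0.05in}\hrule\vspace{0.15in}

All $x_i$ are positive because $U'(0^+)=\infty$. The region $C(G[J])$ is closed under decreasing coordinates toward zero, so the scaled rates lie in its interior. The last step is therefore possible by Fact~\ref{fact:jw}.

\begin{theorem}\label{thm:upper}
Let $n\ge3$ and $1/n\le\eps<1$. {\bf PAC} is $\eps$-optimal on every graph with at most $n$ links. It uses $O(\eps^{-1}\log n)$ rounds if $0<\alpha<1$, $O(\eps^{-1}\log^2n)$ rounds if $\alpha=1$, and $O(\eps^{-1}n^{1-1/\alpha}\log n)$ rounds if $\alpha>1$.
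\end{theorem}

If the links only have to output rates, the transition at $\alpha=1$ disappears.

\begin{theorem}\label{thm:rates}
Let $\alpha>0$, $n\ge3$ and $1/n\le\eps<1$. There is a deterministic algorithm with $O(\eps^{-1}\log n)$ rounds that, on every graph with at most $n$ links, outputs a vector $\by\in C(G)$ with $M(\by)\ge(1-\eps)M^*$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:upper}}

The round bounds follow from Lemma~\ref{lem:partition}. Fix the partition. The stationary distribution on $G$ is the product of the distributions of the isolated clusters, conditioned on there being no conflict between clusters. For $i\in J$, consider the event that $i$ is active and all boundary links outside $J$ are idle. This event implies that there is no conflict. Under the product distribution, independence and a union bound give it probability at least $(1-\eps/4)x_i(1-\kappa|\partial|)$. Hence
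\begin{equation}\label{eq:product}
s_i\ \ge\ (1-\eps/4)(1-\kappa|\partial|)\,x_i\qquad\text{for all }i\in V.
\end{equation}

Let $\bx^*$ attain $M^*$. Put $z_i=\min\{x_i^*,\kappa\}$ for $i\in\partial$, and $z_i=x_i^*$ otherwise. The restriction of $\bz$ to a cluster is feasible for that cluster's problem, so $M(\bx)\ge M(\bz)$. Also $M(\bz)\le M^*$. With $\phi=1-M(\bz)/M^*$, inequality \eqref{eq:product} gives
\[
M(\bs)/M^*\ \ge\ 1-\eps/4-\kappa|\partial|-\phi .
\]
We have $\EE[\kappa|\partial|]\le\kappa qn\le\eps/4$, so it remains to show that $\EE[\phi]\le\eps/4$.

If $\alpha<1$, let $Y$ be the fraction of $\sum_i(x_i^*)^{1-\alpha}$ contributed by $\partial$. Then $\phi\le1-(1-Y)^{1/(1-\alpha)}\le Y/(1-\alpha)$, and $\EE[Y]\le q$.

If $\alpha=1$, then $z_i\ge\kappa x_i^*$ on $\partial$. So $\phi\le1-\kappa^{|\partial|/|V|}\le(|\partial|/|V|)\log n$, whose mean is at most $q\log n$.

If $\alpha>1$, put $Y=\kappa^{1-\alpha}|\partial|/|V|$. Since $(x_i^*)^{1-\alpha}\ge1$ for every $i$, we have $\sum_iz_i^{1-\alpha}\le(1+Y)\sum_i(x_i^*)^{1-\alpha}$. So $\phi\le1-(1+Y)^{-1/(\alpha-1)}\le Y/(\alpha-1)$, and $\EE[Y]\le qn^{1-1/\alpha}$.

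In each case the choice of $q$ gives $\EE[\phi]\le\eps/4$.

\subsection{Proof of Theorem~\ref{thm:rates}}

Consider the random partition with $q=\eps$, and let $w_i\ge1-\eps$ be the probability that $i\notin\partial$. Define a random vector $\bx$ as follows. It is zero on $\partial$. For each cluster $J$, its restriction to $J\setminus\partial$ maximizes $\sum_{i\in J\setminus\partial}U(x_i)/w_i$ over $C(G[J\setminus\partial])$. No edge joins two different sets $J\setminus\partial$, so $\bx\in C(G)$, and hence $\by=\EE[\bx]\in C(G)$. By Jensen's inequality and optimality within each cluster,
\[
\sum_iU\Big(\frac{y_i}{w_i}\Big)\ \ge\ \EE\Big[\sum_{i\notin\partial}\frac{U(x_i)}{w_i}\Big]\ \ge\ \EE\Big[\sum_{i\notin\partial}\frac{U(x_i^*)}{w_i}\Big]\ =\ \sum_iU(x_i^*).
\]
Thus $M(\by)\ge(1-\eps)M^*$. The numbers $w_i$ and $y_i$ are determined by the ball of radius $O(\eps^{-1}\log n)$ around $i$, so link $i$ can compute $y_i$ without using randomness.

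\section{Conclusions}

Removing the Bethe error from CSMA utility maximization on all interference graphs costs $\Theta(\eps^{-1}\log n)$ rounds for $0<\alpha<1$ and $\Theta(\eps^{-1}\log^2n)$ rounds for $\alpha=1$, in the range $n^{-1/4}\le\eps\le\eps_0$. For $\alpha>1$ it costs more than any power of $\log n$. Two questions remain open. First, our bounds for $\alpha>1$ are far apart. Second, for proportional fairness with a small constant $\eps$ and a large constant degree bound, we only know that the answer lies between $\Omega(\log n)$ and $O(\log^2n)$.

\begin{thebibliography}{99}

\bibitem{YSY} S.-Y. Yun, J. Shin, and Y. Yi, ``CSMA using the Bethe approximation: Scheduling and utility maximization,'' arXiv:1306.1076.

\bibitem{JW10} L. Jiang and J. Walrand, ``A distributed CSMA algorithm for throughput and utility maximization in wireless networks,'' \emph{IEEE/ACM Trans. Networking}, vol.~18, no.~3, pp.~960--972, 2010.

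\bibitem{MW00} J. Mo and J. Walrand, ``Fair end-to-end window-based congestion control,'' \emph{IEEE/ACM Trans. Networking}, vol.~8, no.~5, pp.~556--567, 2000.

\bibitem{VH16} B. Van Houdt, ``Explicit back-off rates for achieving target throughputs in CSMA/CA networks,'' arXiv:1602.08290.

\bibitem{VH17} B. Van Houdt, ``Free energy approximations for CSMA networks,'' arXiv:1703.10500.

\bibitem{SBGJ17} P. S. Swamy, V. P. K. Bellam, R. K. Ganti, and K. Jagannathan, ``Efficient CSMA using regional free energy approximations,'' arXiv:1702.06772.

\bibitem{SGJ16} P. S. Swamy, R. K. Ganti, and K. Jagannathan, ``Adaptive CSMA under the SINR model: Efficient approximation algorithms for throughput and utility maximization,'' arXiv:1601.06065.

\bibitem{Lin92} N. Linial, ``Locality in distributed graph algorithms,'' \emph{SIAM J. Comput.}, vol.~21, no.~1, pp.~193--201, 1992.

\bibitem{CL23} Y.-J. Chang and Z. Li, ``The complexity of distributed approximation of packing and covering integer linear programs,'' arXiv:2305.01324.

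\bibitem{BGS14} G. Bresler, D. Gamarnik, and D. Shah, ``Hardness of parameter estimation in graphical models,'' arXiv:1409.3836.

\bibitem{ACCMS26} M. Abbaszadeh Minab, P. Caputo, Z. Chen, M. Morellini, and A. Sinclair, ``Nonlinear exchange dynamics for independent sets,'' arXiv:2607.29016.

\bibitem{FSY17} W. Feng, Y. Sun, and Y. Yin, ``What can be sampled locally?'' arXiv:1702.00142.

\bibitem{FKG71} C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, ``Correlation inequalities on some partially ordered sets,'' \emph{Comm. Math. Phys.}, vol.~22, pp.~89--103, 1971.

\bibitem{BS94} J. van den Berg and J. E. Steif, ``Percolation and the hard-core lattice gas model,'' \emph{Stochastic Process. Appl.}, vol.~49, pp.~179--197, 1994.

\bibitem{LPS88} A. Lubotzky, R. Phillips, and P. Sarnak, ``Ramanujan graphs,'' \emph{Combinatorica}, vol.~8, no.~3, pp.~261--277, 1988.

\bibitem{GS14} M. G\"o\"os and J. Suomela, ``No sublogarithmic-time approximation scheme for bipartite vertex cover,'' arXiv:1205.4605.

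\bibitem{BHKK16} M. H. L. Bodlaender, M. M. Halld\'orsson, C. Konrad, and F. Kuhn, ``Brief announcement: Local independent set approximation,'' in \emph{Proc. PODC}, 2016.

\bibitem{FFK21} S. Faour, M. Fuchs, and F. Kuhn, ``Distributed CONGEST approximation of weighted vertex covers and matchings,'' in \emph{Proc. OPODIS}, 2021.

\bibitem{JVW90} F. Jaeger, D. L. Vertigan, and D. J. A. Welsh, ``On the computational complexity of the Jones and Tutte polynomials,'' \emph{Math. Proc. Cambridge Philos. Soc.}, vol.~108, no.~1, pp.~35--53, 1990.

\bibitem{BO79} A. N. Berker and S. Ostlund, ``Renormalisation-group calculations of finite systems: Order parameter and specific heat for epitaxial ordering,'' \emph{J. Phys. C}, vol.~12, 1979.

\bibitem{Ruo12} N. Ruozzi, ``The Bethe partition function of log-supermodular graphical models,'' in \emph{Proc. NIPS}, 2012.

\bibitem{LS93} N. Linial and M. Saks, ``Low diameter graph decompositions,'' \emph{Combinatorica}, vol.~13, no.~4, pp.~441--454, 1993.

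\bibitem{MPX13} G. L. Miller, R. Peng, and S. C. Xu, ``Parallel graph decompositions using random shifts,'' in \emph{Proc. SPAA}, 2013.

\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

\head{Constants.}
The function $h(x)=U(x)+2U(1-x)$ is maximized at $\bar p=1/(1+2^{1/\alpha})<1/2$. Since $U''\le-\alpha$ on $(0,1]$,
\begin{equation}\label{eq:concave}
h(x)\le h(\bar p)-\alpha(x-\bar p)^2\qquad(0<x<1).
\end{equation}
Fix $D$ as in Fact~\ref{fact:lps} with $2/\sqrt{D-1}\le\bar p/8$. Put $u_0=U(1/2)-U(1/4)$ and
\begin{equation}\label{eq:constants}
\zeta=\frac{1-2\bar p}{4},\qquad
\omega=\frac{\bar p}{8D},\qquad
\eta=\omega\zeta^D,\qquad
\gamma=\Big\lceil\frac{4(1+Du_0)}{\alpha\bar p^{\,2}}\Big\rceil .
\end{equation}
All of these depend only on $\alpha$.

\head{The two networks.}
Take $H$ from Fact~\ref{fact:lps} with $y=n/((6\gamma+D)m)$, which is large enough if $C_0$ is. Orient its edges arbitrarily. Let $H_0$ consist of two disjoint copies of $H$, and let $H_1$ be the bipartite double cover of $H$. Both inherit the orientation. Both are $D$-regular with $N=2|H|$ vertices, and the independence number of $H_0$ is at most $\bar pN/8$.

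We build $G_j$ from $H_j$, for $j=0,1$. Each vertex $u$ becomes a \emph{hub}, which is a complete bipartite graph with sides $A_u$ of size $\gamma m$ and $B_u$ of size $2\gamma m$. Each edge $e=(u,v)$ becomes a copy $\Gamma_e$ of $\Gamma$, embedded between $A_u$ and $A_v$. Both networks have $(3\gamma+D/2)mN\le n$ links and maximum degree at most $(2\gamma+D)m\le C_0m$. The network $G_1$ is bipartite, with $A_u$ on the side that $u$ has in $H_1$, because the ports of $\Gamma$ lie on opposite sides.

Suppose, for a contradiction, that an algorithm with $t\le c_0L\log(n/m)$ rounds is $c_0\delta$-optimal on both networks. We assign the identifiers by a uniformly random permutation.

\head{Step 1: The optimal utilities.}
Let $S_u\in\{0,1\}$ indicate that some link of $A_u$ is active, and put $p_u=\PP(S_u=1)$. Links in $A_u$ have rate at most $p_u$, and links in $B_u$ have rate at most $1-p_u$. Define
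\[
\Phi=\gamma mN\,h(\bar p)+\tfrac12DNm\,U(1/2).
\]
By \eqref{eq:concave}, in either network and for all intensities,
\begin{equation}\label{eq:loss}
\Phi-\sum_iU(s_i)\ \ge\ \alpha\gamma m\sum_u(p_u-\bar p)^2+\sum_e\Delta(\Gamma_e).
\end{equation}
Every term on the right is nonnegative.

Let $\Phi_j$ be the maximum total utility over $C(G_j)$. We claim that
\begin{equation}\label{eq:opt}
\Phi_1\ge\Phi,\qquad\Phi_0\ge\Phi-\tfrac12DNm\,u_0 .
\end{equation}
In $G_1$, choose one side of the bipartition uniformly at random and activate the connector links on it. If $A_u$ lies on that side, activate $A_u$ with probability $2\bar p$. Activate $B_u$ whenever $A_u$ is idle. This random schedule is feasible. It gives rates $\bar p$, $1-\bar p$ and $1/2$ to the links of $A_u$, of $B_u$ and of the connectors, which proves the first inequality.

In $G_0$, with probability $\bar p$ activate all the sets $A_u$ and nothing else. Otherwise activate all the sets $B_u$ and a uniformly chosen side of each connector. The hubs get the same rates as before, and connector links get $(1-\bar p)/2\ge1/4$. This proves the second inequality. It also follows that $M^*\ge\mu$ in both networks, where $\mu=\min\{\bar p,1/4\}$.

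Now put
\[
\xi=\frac{\omega\delta}{1+D(D+1)/(\alpha\zeta^2)}\le1,\qquad C_1=(3\gamma+D/2)(2/\mu)^\alpha .
\]
Call a run of the algorithm on $G_j$ \emph{good} if $\sum_iU(s_i)\ge\Phi_j-\xi mN$. If $M(\bs)\ge(1-\xi/C_1)M^*$, then $M(\bs)\ge\mu/2$, and so $U(M^*)-U(M(\bs))\le(2/\mu)^\alpha\xi/C_1$. Multiplying by the number of links shows that such a run is good. By Markov's inequality applied to $1-M(\bs)/M^*\ge0$, a run fails to be good with probability at most $C_1c_0\delta/\xi$. The ratio $\delta/\xi$ depends only on $\alpha$. We may therefore choose $c_0$ so that, on each network,
\begin{equation}\label{eq:good}
\text{a run is good with probability at least }1-\omega/D\ge3/4 .
\end{equation}

\head{Step 2: A local certificate.}
Summing the weights of all schedules with given values $[S_u]$ shows that the law of $[S_u]$ is proportional to
\[
\prod_uW_u(S_u)\prod_{e=(u,v)}Z_{S_uS_v}(\Gamma_e),
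\]
where $W_u(1)=\prod_{i\in A_u}(1+\nu_i)-1$ and $W_u(0)=\prod_{i\in B_u}(1+\nu_i)$. Given all the other variables $S_v$, the odds of $S_u=1$ against $S_u=0$ are therefore
\[
\Lambda_u\prod_{v\sim u:\ S_v=1}\theta(\Gamma_{uv}).
\]
Here $\Gamma_{uv}$ is the connector between $u$ and $v$, and $\Lambda_u$ denotes the odds when $S_v=0$ for all neighbors $v$ of $u$. The number $\Lambda_u$ depends only on the intensities in hub $u$ and in the $D$ connectors attached to it.

Call an edge $e=(u,v)$ \emph{exclusive} if $\Lambda_u\theta(\Gamma_e)\le\omega$. All couplings are at most $1$. So in either network,
\begin{equation}\label{eq:exclusive}
e=(u,v)\text{ is exclusive}\quad\Longrightarrow\quad\PP(S_u=S_v=1)\le\omega .
\end{equation}
Let $F_j$ be the number of edges of $H_j$ that are not exclusive in a run on $G_j$.

\head{Step 3: Most edges of $H_1$ are exclusive.}
Call $u$ \emph{balanced} if $|p_u-\bar p|\le\zeta$. Suppose that $u$ and all its neighbors in $H_1$ are balanced. Then $1-p_u-p_v\ge2\zeta$ for each $v\sim u$. The sets $A_v$ with $v\sim u$ all lie on one side of $G_1$. Fact~\ref{fact:fkg}, applied conditionally on $A_u$ being idle, gives
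\begin{align*}
\PP(S_u=0,\ S_v=0\ \ \forall v\sim u)&\ \ge\ (1-p_u)\prod_{v\sim u}\PP(S_v=0\mid S_u=0)\\
&\ \ge\ (1-p_u)\prod_{v\sim u}\frac{1-p_u-p_v}{1-p_u}.
\end{align*}
The event that $S_u=1$ and $S_v=0$ for all $v\sim u$ has probability at most $p_u$. Hence
\begin{equation}\label{eq:bas}
\Lambda_u\ \le\ \frac{p_u(1-p_u)^{D-1}}{\prod_{v\sim u}(1-p_u-p_v)}\ \le\ \zeta^{-D}.
\end{equation}
The logarithm of the middle expression is the {\bf BAS} formula of \cite{YSY}, so this is property ($\ddagger$). If in addition $\Delta(\Gamma_e)\le\delta m$ for an edge $e=(u,v)$, then stiffness gives $\theta(\Gamma_e)\le\eta=\omega\zeta^D$, and $e$ is exclusive.

In a good run on $G_1$, the right side of \eqref{eq:loss} is at most $\xi mN$, by \eqref{eq:opt}. So at most $\xi N/(\alpha\zeta^2)$ vertices are unbalanced, and at most $\xi N/\delta$ edges have $\Delta(\Gamma_e)>\delta m$. For each unbalanced vertex, at most $D(D+1)$ edges start at that vertex or at one of its neighbors. Therefore
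\[
F_1\ \le\ \xi N\Big(\frac{D(D+1)}{\alpha\zeta^2}+\frac1\delta\Big)\ \le\ \omega N
\]
in a good run. In every run $F_1\le DN/2$. By \eqref{eq:good},
\begin{equation}\label{eq:F1}
\EE[F_1]\le2\omega N .
\end{equation}

\head{Step 4: Transfer to $H_0$.}
Whether $e=(u,v)$ is exclusive depends only on the outputs in hub $u$ and its connectors. Crossing a connector takes at least $L$ steps. These outputs therefore depend only on the labelled subnetwork built on the ball of radius $\rho=\lfloor t/L\rfloor+2$ around $u$ in $H_j$.

The girth of $H$ is at least $\frac23\log_{D-1}(y/10)$. This exceeds $2\rho+1$ if $c_0$ is small enough and $C_0$ is large enough. The ball then projects isomorphically, with its orientation, onto a ball of $H$, both for $j=0$ and for $j=1$. The two networks have the same number of links, so the identifiers and random bits on these subnetworks have the same law. Thus the probability that $e$ is exclusive depends only on the image of $e$ in $H$. Each edge of $H$ has two preimages in each $H_j$, and so
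\begin{equation}\label{eq:transfer}
\EE[F_0]=\EE[F_1].
\end{equation}

\head{Completing the proof of Lemma~\ref{lem:reduction}.}
The size of a vertex set of $H_0$ is at most $\bar pN/8$ plus the number of edges inside it, since deleting one end of each such edge leaves an independent set. Apply this to $\{u:S_u=1\}$ and average under $\PP$. By \eqref{eq:exclusive}, every run on $G_0$ satisfies
\[
\sum_up_u\ \le\ \frac{\bar pN}8+F_0+\frac{\omega DN}2 .
\]
Using \eqref{eq:F1}, \eqref{eq:transfer} and $D\ge4$, we obtain
\begin{equation}\label{eq:small}
\EE\Big[\sum_up_u\Big]\ \le\ \frac{\bar pN}8+\omega DN\ =\ \frac{\bar pN}4 .
\end{equation}
On the other hand, in a good run on $G_0$, \eqref{eq:loss} and \eqref{eq:opt} give
\[
\frac1N\sum_u(p_u-\bar p)^2\ \le\ \frac{\xi+Du_0/2}{\alpha\gamma}\ \le\ \frac{\bar p^{\,2}}4 .
\]
By the Cauchy--Schwarz inequality, such a run has $\sum_up_u\ge\bar pN/2$. By \eqref{eq:good}, $\EE[\sum_up_u]\ge3\bar pN/8$, which contradicts \eqref{eq:small}.

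\head{Proof of Corollary~\ref{cor:anon}.}
Fix one $\delta$-stiff bundle from Lemma~\ref{lem:bundle}, and put $\eps_1=c_0\delta$ and $d_1=C_0m$. Both $G_0$ and $G_1$ are two-fold covers of the network built from $H$ itself. By induction on the iterations, an anonymous algorithm gives the same state to all links that lie over the same link of that network. Hence $F_0=F_1$ for any number of iterations. The round bound was used only to prove \eqref{eq:transfer}, so the same contradiction follows.

\section{Proof of Lemma~\ref{lem:bundle}}

We first bound the coupling of one path in terms of its service rates in the whole network.

\begin{lemma}\label{lem:path}
Let a path with links $1,\dots,\ell$, where $\ell$ is even, be embedded in a bipartite graph with arbitrary intensities. Put $\Pi=\prod_{i=1}^\ell(2s_i)$. Then the coupling of the path satisfies $1-\theta\ge\Pi^4/16$.
\end{lemma}
\begin{IEEEproof}
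Let $Z[i,j]$ be the total weight of the feasible schedules of the subpath $i,\dots,j$, with $Z[2,1]=1$. Put $d_j=Z[2,j]Z[1,j-1]-Z[1,j]Z[2,j-1]$. Then $d_2=\nu_1\nu_2$. For $j\ge3$, the recursion $Z[i,j]=Z[i,j-1]+\nu_jZ[i,j-2]$ gives $d_j=-\nu_jd_{j-1}$. As $\ell$ is even,
\[
Z_{10}Z_{01}-Z_{00}Z_{11}=d_\ell=\prod_{i=1}^\ell\nu_i .
\]

Let $\mathcal{E}$ be the event that all even links of the path are active, and $\mathcal{O}$ the event that all odd links are active. Condition on the schedule outside the path. The probability of $\mathcal{E}$ is zero if $b=1$. If $b=0$ it equals $\prod_{i\text{ even}}\nu_i/Z_{a0}$, and $Z_{a0}\ge Z_{10}$. Hence $\PP(\mathcal{E})\le\prod_{i\text{ even}}\nu_i/Z_{10}$. In the same way, $\PP(\mathcal{O})\le\prod_{i\text{ odd}}\nu_i/Z_{01}$. Therefore
\begin{equation}\label{eq:evenodd}
1-\theta=\frac{\prod_i\nu_i}{Z_{10}Z_{01}}\ \ge\ \PP(\mathcal{E})\,\PP(\mathcal{O}).
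\end{equation}

Let $\mathcal{E}_j$ be the event that links $2,4,\dots,2j$ are active. For $j\ge2$, each of the events $\mathcal{E}_{j-1}$ and $\{\sigma_{2j}=1\}$ forces link $2j-1$ to be idle. Given that this link is idle, the two events are positively correlated by Fact~\ref{fact:fkg}. So $\PP(\mathcal{E}_j)\ge\PP(\mathcal{E}_{j-1})\,s_{2j}/(1-s_{2j-1})$. Iterating, and arguing symmetrically for $\mathcal{O}$, we get
\[
\PP(\mathcal{E})\ge(1-s_1)\prod_{j=1}^{\ell/2}\frac{s_{2j}}{1-s_{2j-1}},\qquad
\PP(\mathcal{O})\ge(1-s_\ell)\prod_{j=1}^{\ell/2}\frac{s_{2j-1}}{1-s_{2j}} .
\]
Since $x/(1-x)\ge(2x)^2$, inequality \eqref{eq:evenodd} gives $1-\theta\ge(1-s_1)(1-s_\ell)\Pi^2$.

Finally, each factor $4s_{2j-1}s_{2j}$ of $\Pi$ is at most $1$. So $1-s_1\ge s_2\ge s_1s_2\ge\Pi/4$, and likewise $1-s_\ell\ge\Pi/4$.
\end{IEEEproof}

\head{Completing the proof of Lemma~\ref{lem:bundle}.}
Suppose that the bundle has deficit at most $\delta K\ell$. Deficits are nonnegative, so at least $K/2$ of its paths have deficit $\Delta\le2\delta\ell$. Consider such a path.

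In case (i), we have $U'(1/2)=2^\alpha$ and $U''\le-\alpha$, so
\[
U(1/2)-U(x)\ \ge\ 2^\alpha(1/2-x)+\tfrac\alpha2(1/2-x)^2 .
\]
For the pair of links $2j-1$ and $2j$, write $f=1-2s_{2j-1}$ and $g=1-2s_{2j}$. Then $f+g\ge0$, so the pair contributes at least $(f+g)/2+\alpha(f^2+g^2)/8$ to $\Delta$. Moreover,
\[
1-4s_{2j-1}s_{2j}=f+g-fg\ \le\ f+g+\tfrac12(f^2+g^2),
\]
which is at most $4/\alpha$ times that contribution. The factors $4s_{2j-1}s_{2j}$ lie in $[0,1]$, so $\Pi\ge1-4\Delta/\alpha\ge1/2$. By Lemma~\ref{lem:path}, the path has $\theta\le1-1/256$. Couplings multiply and are at most $1$, so the bundle has $\theta\le e^{-K/512}\le\eta$.

In case (ii), we have $U(1/2)-U(x)\ge-2^{\alpha-1}\log(2x)$. This is an identity for $\alpha=1$, and it follows from $e^z\ge1+z$ for $\alpha>1$. Summing over the path and using $\Pi\le1$ gives $\log(1/\Pi)\le\Delta\le\frac18\log K$. By Lemma~\ref{lem:path}, the path has $\theta\le1-1/(16\sqrt K)$. So the bundle has $\theta\le e^{-\sqrt K/32}\le\eta$.

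\section{Proof of Lemma~\ref{lem:hier}}

\head{Construction.}
Put
\[
R_j=8^{k-j}(\alpha-1+2^{\alpha-1})\quad(0\le j\le k),\qquad
K=\big\lceil8\log(1/\eta)\,R_0^{2/(\alpha-1)}\big\rceil .
\]
For $1\le j\le k$, the connector $\Gamma_j$ is the parallel composition of $K$ identical \emph{strands}. The middle of a strand is a complete bipartite graph with sides $X$ and $Y$, each of size $(4K)^{j-1}$. For $j=1$ this is the whole strand, and its ports are $X$ and $Y$. For $j\ge2$ the strand also contains two copies $\Gamma'$ and $\Gamma''$ of $\Gamma_{j-1}$. The port $Q(\Gamma')$ is completely joined to $X$, and $Y$ is completely joined to $P(\Gamma'')$. The ports of the strand are $P(\Gamma')$ and $Q(\Gamma'')$.

The sets $P(\Gamma'),Q(\Gamma'),X,Y,P(\Gamma''),Q(\Gamma'')$ alternate between the two sides, and $X$ can be matched to $Y$. So $\Gamma_j$ is a connector. Its length satisfies $L_1=1$ and $L_j=2L_{j-1}+3$, which gives $L_j=2^{j+1}-3$. By induction its size is at most $(4K)^j$. Since $\log_2(4K)=6k/(\alpha-1)+O(1)$, the connector $\Gamma_k$ has the stated length and size. It remains to prove that it is $1$-stiff.

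\begin{lemma}\label{lem:strand}
Consider an embedded strand with arbitrary intensities. Let $p_X$ and $p_Y$ be the probabilities that $X$ and $Y$, respectively, contain an active link. Put $\theta'=\theta(\Gamma')$ and $\theta''=\theta(\Gamma'')$, or $\theta'=\theta''=0$ if $j=1$. Then the coupling of the strand satisfies
\[
1-\theta\ \ge\ (1-\theta')(1-\theta'')\,p_Xp_Y .
\]
\end{lemma}
\begin{IEEEproof}
Let $W_X$ and $W_Y$ be the total weights of the nonempty subsets of $X$ and of $Y$. At most one of $X$ and $Y$ contains active links. For $j\ge2$, writing $Z'$ and $Z''$ for the weights of $\Gamma'$ and $\Gamma''$, we therefore have
\[
Z_{ab}=Z'_{a0}Z''_{0b}+W_XZ'_{a1}Z''_{0b}+W_YZ'_{a0}Z''_{1b}=Z'_{a0}Z''_{0b}\,z_{ab},
\]
where
\[
z_{ab}=1+x(\theta')^a+y(\theta'')^b,\qquad x=W_X\frac{Z'_{01}}{Z'_{00}},\qquad y=W_Y\frac{Z''_{10}}{Z''_{00}} .
\]
For $j=1$ we have $Z_{ab}=z_{ab}$, with $x=W_X$, $y=W_Y$ and $0^0=1$. The prefactors cancel in $\theta$, so
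\[
1-\theta=\frac{z_{10}z_{01}-z_{00}z_{11}}{z_{10}z_{01}}=(1-\theta')(1-\theta'')\,\frac{x}{z_{01}}\cdot\frac{y}{z_{10}} .
\]
Given the schedule outside the strand, $X$ contains an active link with probability $x(\theta')^a/z_{ab}$. Since $\theta',\theta''\le1$, this is largest when $(a,b)=(0,1)$. Hence $p_X\le x/z_{01}$. In the same way, $p_Y\le y/z_{10}$.
\end{IEEEproof}

\head{Completing the proof of Lemma~\ref{lem:hier}.}
Define the \emph{cost} of a set of links as the sum of $s_i^{1-\alpha}$ over that set. We show by induction on $j$ that every embedded copy of $\Gamma_j$ with cost at most $R_j(4K)^j$ has coupling at most $\eta$.

At least $K/2$ of its strands have cost at most
\[
2R_j(4K)^j/K=R_{j-1}(4K)^{j-1}.
\]
Consider such a strand. If $j\ge2$, then $\Gamma'$ and $\Gamma''$ are themselves embedded connectors and satisfy the same cost bound. By induction, $\theta',\theta''\le\eta\le1/2$. This is also true for $j=1$, where both are zero. Each of the $(4K)^{j-1}$ links of $X$ has rate at most $p_X$, so $p_X^{1-\alpha}\le R_{j-1}\le R_0$. The same holds for $p_Y$. By Lemma~\ref{lem:strand}, the strand has $1-\theta\ge\frac14R_0^{-2/(\alpha-1)}$. Multiplying over the strands gives
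\[
\theta(\Gamma_j)\ \le\ \exp\Big(-\tfrac18KR_0^{-2/(\alpha-1)}\Big)\ \le\ \eta ,
\]
which completes the induction.

Finally, let $m\le(4K)^k$ be the size of $\Gamma_k$. The cost of $\Gamma_k$ equals $(\alpha-1)\Delta(\Gamma_k)+2^{\alpha-1}m$. If $\Delta(\Gamma_k)\le m$, this is at most $R_k(4K)^k$, and so $\theta(\Gamma_k)\le\eta$. Thus $\Gamma_k$ is $1$-stiff.

\end{document}
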